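# Limits of collaboration in the trust game on regular networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the evolutionary trust game, investors and trustworthy trustees earn only by meeting each other, while imitation makes neighbors alike. Pair approximation under weak selection therefore predicts that they collaborate best in a well-mixed population. We determine how far this conclusion extends for the exact process on $k$-regular graphs, with accumulated payoffs, exponential fitness and selection strength $w$. Let $R_T$ be the trustworthy multiplier. First, suppose that $R_T\ge5/4$, that untrustworthy trustees are absent, and that $wkR_T$ is below an absolute constant. Then no regular graph beats the well-mixed mean payoff under any of the four usual updating rules, apart from a transient that is uniform in the population size. Second, fix any $R_T>1$ and $0<w\le1$, and let $k$ grow. Under imitation and death-birth updating, we construct regular graphs and initial states, without untrustworthy trustees, that keep the mean payoff at $R_T-1-\varepsilon$ or more for $\exp(ck^{1/5})$ generations with high probability. The value $R_T-1$ is $2-1/R_T$ times the well-mixed payoff. Third, this value is optimal. For the same two rules in the same limit, no regular graph and no initial state give a larger long-run expected payoff.

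## 1. Introduction

The trust game describes an exchange in which one party hands over money and the other decides whether to share the proceeds [1]. Abbass et al. [2] made it an evolutionary game with three strategies: investor, trustworthy trustee and untrustworthy trustee. In their model the roles themselves are imitated. A productive population must keep both roles and bring them into contact.

Wang [3] formulated a two-player version and analyzed it with the replicator equation on regular graphs [4]. He considered pairwise comparison (PC), birth-death (BD), imitation (IM) and death-birth (DB) updating. His first main conclusion is that, without untrustworthy trustees, every rule gives less collaboration on a network than in a well-mixed population. The reason is that local copying puts equal strategies together. Hauert and Doebeli [5] had observed a related effect in the snowdrift game.

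Rigorous replicator limits are known for lattices, tori and other large graphs [6,7,8], and first-order fixation formulas are known for finite graphs [9,10]. These results concern small or vanishing selection. Trust games at stronger selection have been simulated [11], recently with investors and trustees on alternating lattice sites [12,13]. In the latter models the roles are imposed and cannot change. Another line of work designs graphs that amplify selection or cooperation [14,15,16]. There the aim is to make one type spread, whereas either role earns nothing here once it has taken over.

In this work we ask how large a mean payoff a regular network can sustain when roles are copied. We prove that the well-mixed value is an upper bound on all regular graphs without untrustworthy trustees when $R_T\ge5/4$ and $wkR_T$ is small. For IM and DB updating at fixed $w\le1$ and large degree, we show that the bound fails, and that the best value over all regular graphs and initial states tends to $R_T-1$. To our knowledge, neither this optimum nor a proof that a network can beat the well-mixed payoff in this game by a constant factor was known.

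## 2. Model

### 2.1. Trust game

The strategies are investor ($I$), trustworthy trustee ($T$) and untrustworthy trustee ($U$). With the trusted value set to one, the payoff matrix of [3] is
$$
\begin{pmatrix}0&R_T-1&-1\\ R_T&0&0\\ R_U&0&0\end{pmatrix},\qquad 1<R_T<R_U<2R_T .
$$
We write $a=R_T-1$ and $b=R_T$.

Players occupy a finite simple $k$-regular graph with $N$ vertices. Let $P$ be its adjacency matrix divided by $k$, and let $\langle\cdot\rangle$ denote the average over vertices. Let $\xi$ be the indicator vector of the investors, and put $m=P\xi$. The payoff per game of player $v$ is denoted by $\pi_v$. A trustee of type $i\in\{T,U\}$ has $\pi_v=R_im_v$. An investor has $\pi_v\le a$, and $\pi_v=a(1-m_v)$ if $U$ is absent.

The mean payoff and its expected time average are
$$
\phi=\langle\pi\rangle,\qquad \bar\phi(t)=\frac1t\int_0^t\mathbb E\,\phi(s)\,ds .
$$

### 2.2. Evolutionary dynamics

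Each player accumulates the payoffs of its $k$ games. Its fitness is
$$
f_v=e^{wk\pi_v}=e^{\beta\pi_v},\qquad \beta=wk>0 .
$$
Under PC, IM and DB, each player updates at the rings of an independent Poisson clock of rate one.

- **PC.** Player $v$ picks a uniform neighbor $x$ and copies it with probability $f_x/(f_v+f_x)$.
- **IM and DB.** Player $v$ copies one of its *candidates*, chosen in proportion to fitness. The candidates are its neighbors under DB, and its neighbors and itself under IM.
- **BD.** Player $x$ passes its strategy to a uniform neighbor at rate $f_x/\langle f\rangle$.

One unit of time is thus one generation. A connected finite population eventually fixes one strategy and earns nothing. We therefore seek upper bounds that are uniform in $N$, and examples that last for a long time.

## 3. The well-mixed population

Without $U$, a well-mixed population with investor frequency $x_I$ has $\phi=(a+b)x_I(1-x_I)$. The two strategies earn the same at $x_*=a/(a+b)$, which is the equilibrium on the $IT$-edge found in [3]. Its mean payoff is
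$$
\phi_{\rm WM}=\frac{ab}{a+b}=\frac{R_T(R_T-1)}{2R_T-1}.
$$
Even the best composition, $x_I=1/2$, gives only $(2R_T-1)/4$. On a regular graph, pair approximation lowers the investor frequency to $(a-\Delta)/(a+b)$, with $\Delta>0$ for all four rules [3].

## 4. The structured population

### 4.1. The four rules at small $wk$

Suppose that $U$ is absent. Put
$$
\theta=1-2x_*,\quad g=x_*(1-x_*),\quad h=\beta(a+b),
$$
$$
\eta=\xi-x_*,\quad \mu=P\eta,\quad \nu=P\mu,\quad V=\langle\mu^2\rangle .
$$
Products of vectors are taken entrywise. Checking the cases $\xi_v=0$ and $\xi_v=1$ gives
$$
\pi=\phi_{\rm WM}+(a+b)y,\qquad y:=-(\eta-\theta)\mu,\qquad \eta(\eta-\theta)=g . \tag{1}
$$
Thus fitness is proportional to $e^{hy}$, and $|y|\le|\mu|\le1$.

Let $\mathcal L$ be the generator of the process. For $h\le1$, each rule satisfies
$$
\mathcal L\eta=\kappa(\mu-\eta)+\gamma,\qquad
\langle\gamma^2\rangle=O(h^2V),\qquad
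\langle\gamma\rangle=\kappa'h\langle y(\eta-\tilde\nu)\rangle+O(h^2V). \tag{2}
$$
Here $\tilde\nu=\alpha\nu+(1-\alpha)\mu$, with $\kappa,\kappa'\in[1/2,1]$ and $\alpha\in[0,1]$. The implied constants are absolute. We verify (2) rule by rule.

**PC.** The copying probability is $\frac12+\frac h4(y_x-y_v)+O(h^2(y_x^2+y_v^2))$. Multiply by $P_{vx}(\eta_x-\eta_v)$ and sum over $x$. The symmetry of $P$ gives (2) with $\kappa=\kappa'=1/2$ and $\alpha=0$.

**BD.** The birth rate is $1+h(y_x-\langle y\rangle)+O(h^2(y_x^2+V))$. The same summation, together with $\langle\eta-\mu\rangle=0$, gives $\kappa=\kappa'=1$ and $\alpha=0$.

**IM and DB.** Let $M=\kappa P+(1-\kappa)\mathrm{Id}$, where $\kappa=k/(k+1)$ for IM and $\kappa=1$ for DB. Then
$$
\mathcal L\eta=\frac{M(\eta e^{hy})}{M(e^{hy})}-\eta
=\kappa(\mu-\eta)+h\,[M(\eta y)-(M\eta)(My)]+O(h^2M(y^2)).
$$
The bracket has average $\langle y(\eta-M^2\eta)\rangle$. This gives (2) with $\kappa'=\kappa(2-\kappa)$ and $\alpha=\kappa/(2-\kappa)$.

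### 4.2. Rich trustees under IM and DB

When $\beta$ is large, a trustee who earns more than any investor can earn is copied by its own partners, and so loses them. To quantify this, fix $u>0$ and $i\in\{T,U\}$, and put
$$
R=R_i,\qquad \psi(r)=(Rr-a-2u)_+,\qquad \rho=ke^{-\beta u}.
$$

**Lemma 1.** *Consider IM or DB, with $R/k\le u$ and $\rho\le1$. Condition on a state at time $s$ in which $v$ plays $i$, and on the clock of $v$ not ringing in $(s,t]$. Then*
$$
\mathbb E\,\psi(m_v(t))\le Re^{-(t-s)}+2R\rho .
$$

*Proof.* The conditioned process is the original chain with the updates of $v$ removed. Let $Y=\psi(m_v)\in[0,R]$. If $Rm_v<a+u$, then $Y=0$ both before and after the next jump.

Otherwise, an updating neighbor of $v$ copies an investor with probability at most $\rho$. Upward jumps of $Y$ have size at most $R/k$ and total rate at most $k\rho$. Investor neighbors are lost at rate at least $km_v(1-\rho)$, and each loss lowers $Y$ by $\min\{Y,R/k\}$. Since $km_v\ge1$ and $Rm_v\ge Y$, we have $km_v\min\{Y,R/k\}\ge Y$.

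In both cases the drift of $Y$ is at most $-Y+2R\rho$. Integrating proves the claim. ∎

### 4.3. A network that separates the roles

We want a large class $A$ of investors to face a large class $B$ of trustees. The investors keep their role if they earn slightly more than the trustees. Each trustee then needs a still richer trustee to copy. By Lemma 1, such a *leader* cannot stay rich. We therefore attach many small modules whose leaders become rich in independent bursts.

Fix $R_T>1$ and $\varepsilon>0$. Choose $u>0$ so small that
$$
u\le\min\{\varepsilon/12,\,1/8\},\qquad 5ub/a\le a-12u,\qquad a(a-12u)/b\ge12u . \tag{3}
$$
Assume $w\le1$, $k\ge K$ and $\beta\ge K\log k$, where $K$ is large in terms of $R_T$ and $u$. Implied constants in the construction depend only on $R_T$ and $u$. Put
$$
d_n=\lfloor nuk/a\rfloor,\qquad L=\lceil\sqrt k\,\rceil,\qquad q=\lfloor (a+b)k/(2b)\rfloor .
$$

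**A module** consists of $L$ *leaders*, $q$ *pool* vertices, $q$ *feeders*, one *sensor* and two *igniters*. Its edges are as follows.

1. The leaders form a clique. Each is joined to the whole pool, the sensor and both igniters.
2. The pool and the feeders are joined by a $d_5$-regular bipartite graph.
3. The igniters are joined to each other and to the same $j$ feeders.
4. The sensor has $d_2$ edges to $A$, and each feeder has $d_5$ edges to $A$.
5. Every vertex of the module is brought up to degree $k$ by edges to $B$.

We take $j$ to be the largest integer for which
$$
\omega:=\exp\big(w[\,b(j+L)-a(k-d_2-L)\,]\big)\le\frac1{L\log^2k}. \tag{4}
$$
Since $w\le1$, we also have $\omega\ge e^{-b}/(L\log^2k)$. Hence $bj/k=a-2u+O(k^{-1/2}+\beta^{-1}\log k)$. For large $K$, it follows that $0<j\le q$ and that step 5 gives each vertex $\Theta(k)$ edges.

**The classes $A$ and $B$** start as the two sides of $k^2$ disjoint complete bipartite graphs. In these, an $A$-vertex has degree $k-d_1$ and a $B$-vertex has degree $\lfloor(a-11u)k/b\rfloor$. Both classes have size $\Theta(k^3)$.

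Attach $\lceil k^{7/4}\rceil$ modules. Make four lists of their outgoing edges: sensors to $A$, feeders to $A$, leaders to $B$, and all other edges to $B$. Order each list by module and then by vertex, and assign its entries cyclically to the target class. No multiple edges arise, and counting gives three properties:

- each vertex of $A\cup B$ receives $O(k^{3/4})$ new edges;
- each vertex of $A$ is adjacent to at most one sensor;
- each vertex of $B$ is adjacent to $\Theta(k^{1/4})$ leaders, all from different modules.

Every vertex of $A\cup B$ now lacks between $2$ and $k$ edges. Take two copies of the whole construction and merge the corresponding classes, so that the total deficit in each class is even. We fill the deficits with a connected graph inside $A$ and another inside $B$.

Such graphs exist. By the Erdős–Gallai theorem [17], a nonincreasing sequence $(e_i)$ with even sum is the degree sequence of a simple graph if $\sum_{i\le r}e_i\le r(r-1)+\sum_{i>r}\min\{e_i,r\}$ for all $r$. For entries in $[2,k]$ and length at least $k^2+k$, the first term on the right suffices when $r>k$, and the second when $r\le k$. Every component then contains a cycle. Two components can be joined, without changing degrees, by exchanging the endpoints of one cycle edge from each.

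The result is a connected simple $k$-regular graph with $N\le5k^3$. The modules hold a fraction $O(k^{-1/4})$ of its vertices.

### 4.4. Results

The expansion (2) leads to a bound that needs no pair approximation.

**Theorem 1.** *There are absolute constants $c,K>0$ with the following property. Let $R_T\ge5/4$ and $wkR_T\le c$. Under PC, BD, IM or DB, on every $k$-regular graph and from every initial state without $U$,*
$$
\bar\phi(t)\le\phi_{\rm WM}+\frac K{wkt}\qquad\text{for all }t>0 .
$$

Lemma 1 leads to a different ceiling at large degree.

**Theorem 2.** *Fix $R_T$, $R_U$ and $\varepsilon>0$. There is $K$ such that, if $k\ge K$, $wk\ge K\log k$ and $t\ge K$, then*
$$
\bar\phi(t)\le R_T-1+\varepsilon
$$
*under IM or DB, on every $k$-regular graph and from every initial state of the three strategies.*

The network of Section 4.3 reaches this ceiling.

**Theorem 3.** *Fix $R_T>1$ and $\varepsilon>0$. There are $c,K>0$ with the following property. Let $w\le1$, $k\ge K$ and $wk\ge K\log k$, and put $H=\min\{wk,k^{1/5}\}$. There is a connected $k$-regular graph with at most $5k^3$ vertices and, for each of IM and DB, an initial state without $U$ such that*
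$$
\mathbb P\big(\phi(t)\ge R_T-1-\varepsilon\ \text{ for all }t\le e^{cH}\big)\ge1-e^{-cH}.
$$

Theorems 1 and 2 are proved in Appendix A, and Theorem 3 in Appendix B. Payoffs are nonnegative without $U$, and $H=k^{1/5}$ for fixed $w$ and large $k$. The last two theorems therefore give the exact optimum.

**Corollary.** *Fix the payoffs and $w\in(0,1]$. Let $t_k\to\infty$ with $\log t_k=o(k^{1/5})$. Under IM or DB,*
$$
\lim_{k\to\infty}\ \sup\ \bar\phi(t_k)=R_T-1=\Big(2-\frac1{R_T}\Big)\phi_{\rm WM},
$$
*where the supremum is over all $k$-regular graphs and initial states.*

## 5. Discussion

### 5.1. Where the well-mixed population stops being best

The analysis in [3] lets $w\to0$ at fixed $k$. For $R_T\ge5/4$, Theorem 1 confirms in this regime that no regular network beats the well-mixed payoff. It does so on a range of $w$ that depends neither on the size of the graph nor on its short cycles.

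The order of limits matters, however. Fix $R_T\ge5/4$ and a small $w$, and consider IM or DB. The well-mixed payoff cannot be beaten up to degrees of order $1/w$. It is beaten by almost the full factor $2-1/R_T$ at degrees of order $w^{-1}\log(1/w)$. The change is thus located to within a logarithmic factor. Beyond it, each single game has a small effect on fitness, but the $k$ games together have a large one.

### 5.2. Where the gain comes from

For the value $R_T=1.8$ used in [3], the well-mixed equilibrium earns about $0.554$ and the best well-mixed composition earns $0.65$. Our networks approach $0.8$. They beat every well-mixed composition whenever $R_T>3/2$.

The investor frequency in the construction approaches $a/(a+b)$ as $u\to0$ and $k\to\infty$. This is exactly the well-mixed frequency, so the whole gain comes from the arrangement of the players. The fraction of edges joining an investor to a trustee approaches $1-1/(2R_T-1)$, whereas random matching gives at most $1/2$. Strategy frequencies alone are therefore not enough to measure collaboration on a network.

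## 6. Conclusion

Copying neighbors need not keep investors and trustees apart. Under IM and DB updating at large degree, a vanishing fraction of intermittently rich trustees can maintain a division of roles in the rest of the population. This raises the mean payoff by a factor approaching $2-1/R_T$, and no regular network does better in that limit.

The construction uses a graph tuned to $w$ and $R_T$ and a prepared initial state. We do not claim that the pattern emerges from a random state or resists untrustworthy mutants. The large-degree optimum under PC and BD remains open, as does Theorem 1 for $R_T<5/4$.

## Appendix A. Upper bounds

### A.1. Proof of Theorem 1

We combine the drifts of one linear and two quadratic observables. The quadratic identities are a forward form of the coalescence recurrences used in [9,10].

Only one coordinate changes at each jump. For a symmetric matrix $Z$ with nonnegative diagonal, this gives $\mathcal L\langle\eta\,Z\eta\rangle\ge2\langle(Z\eta)\,\mathcal L\eta\rangle$, with equality if the diagonal is zero. Apply this to $Z=P$ and $Z=P^3$. Using (1), (2), Cauchy–Schwarz and $\|P\|\le1$, we obtain
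$$
\begin{aligned}
\mathcal L\langle\eta\rangle/(\kappa'h)&=-g\langle\eta\rangle+\langle(\eta-\theta)\mu\tilde\nu\rangle+O(hV),\\
\mathcal L\langle\eta\mu\rangle/(2\kappa)&=V-\langle\eta\mu\rangle+O(hV),\\
\mathcal L\langle\mu\nu\rangle/(2\kappa)&\ge\langle\nu^2\rangle-\langle\mu\nu\rangle-O(hV).
\end{aligned}
$$
The assumption $R_T\ge5/4$ gives $g\ge5/36$. Define
$$
\Psi=-\frac{\theta\langle\eta\rangle}{g\kappa'h}+\frac1{2\kappa}\Big(\langle\eta\mu\rangle+\frac{\alpha\theta^2}{2g}\langle\mu\nu\rangle\Big),
\qquad
F(z)=\theta\Big(\eta-\frac\theta2\Big)\mu z-\frac{\theta^2z^2}2 .
$$
Since $\langle y\rangle=\theta\langle\eta\rangle-\langle\eta\mu\rangle$, the three relations give
$$
\langle y\rangle-\mathcal L\Psi\le\frac1g\big\langle\alpha F(\nu)+(1-\alpha)F(\mu)\big\rangle-V+O(hV).
$$
Now $\eta-\theta/2=\xi-1/2=\pm1/2$. Completing the square gives $F(z)\le\mu^2/8$ for every $z$. The right side is therefore at most $(-1/10+O(h))V$. This is nonpositive when $c$ is small, because $h\le2c$.

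Thus $\phi-\phi_{\rm WM}\le(a+b)\mathcal L\Psi$ in every state. Also $(a+b)|\Psi|=O(1/\beta)$. Dynkin's formula completes the proof. ∎

### A.2. Proof of Theorem 2

Use the notation of Section 4.2, with $u=\varepsilon/4$. Lemma 1 applies once $K$ is large, but it concerns only trustees who have not updated. The next lemma shows that they are a representative sample of all former trustees. It must hold for all configurations at once, since the later configuration depends on the sample.

**Lemma 2.** *Let $W$ be a set of vertices, and let $(\chi_v)_{v\in W}$ be independent Bernoulli variables with mean $p>0$. Then*
$$
\mathbb E\max_{\xi\in\{0,1\}^N}\sum_{v\in W}\Big(1-\frac{\chi_v}p\Big)\psi((P\xi)_v)\le\frac{2RN}{\sqrt{pk}} .
$$

*Proof.* Let $\sigma_v$ be independent uniform signs. We use the contraction principle of Ledoux and Talagrand, in the form of [18, Lemma 26.9]: for a finite set of vectors $z$ and an $R$-Lipschitz function $\psi$,
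$$
\mathbb E\max_z\sum_v\sigma_v\psi(z_v)\le R\,\mathbb E\max_z\sum_v\sigma_vz_v .
$$
Symmetrization with an independent copy of $\chi$ bounds the expectation in the lemma by $\frac2p\mathbb E\max_\xi\sum_{v\in W}\sigma_v\chi_v\psi((P\xi)_v)$. Applying contraction conditionally on $\chi$ bounds this by
$$
\frac{2R}p\,\mathbb E\max_\xi\sum_{v\in W}\sigma_v\chi_v(P\xi)_v
\le\frac{2R}p\sum_x\mathbb E\Big|\sum_{v\in W}\sigma_v\chi_vP_{vx}\Big| .
$$
Each inner sum has second moment at most $p/k$. ∎

Fix $s<t$ and condition on the state at time $s$. Let $W$ be the set of $i$-players at that time. Let $\chi_v$ indicate that the clock of $v$ is silent in $(s,t]$, so that $p=e^{-(t-s)}$. Split $\psi(m_v(t))$ using $1=\chi_v/p+(1-\chi_v/p)$. Lemma 1 bounds the first part and Lemma 2 the second, giving
$$
\frac1N\,\mathbb E\sum_{v\in W}\psi(m_v(t))\le R\Big(e^{-(t-s)}+2\rho+\frac{2e^{(t-s)/2}}{\sqrt k}\Big). \tag{A.1}
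$$

Let $X^i_v(t)$ equal $\psi(m_v(t))$ if $v$ plays $i$ at time $t$, and zero otherwise. Then $X^i_v(s)X^i_v(t)\le R\,\mathbf 1_{v\in W}\,\psi(m_v(t))$. For any interval $J$ of length $\tau$, Jensen's inequality and (A.1) give
$$
\Big(\frac1\tau\int_J\mathbb E\langle X^i(t)\rangle\,dt\Big)^2
\le\frac1{\tau^2}\iint_{J\times J}\mathbb E\langle X^i(s)X^i(t)\rangle\,ds\,dt
\le R^2\Big(\frac2\tau+2\rho+\frac{2e^{\tau/2}}{\sqrt k}\Big).
$$
Choose $\tau_0$ large and then $K\ge\tau_0$ large. Since $\rho\le k^{1-Ku}$, the last expression is then at most $(\varepsilon/4)^2$ for both types $i$ and all $\tau\in[\tau_0,2\tau_0]$.

Every time interval of length at least $\tau_0$ splits into intervals of such lengths. Finally, every player satisfies $\pi_v\le a+2u+X^T_v+X^U_v$. Averaging gives $\bar\phi(t)\le a+\varepsilon$. ∎

## Appendix B. Stability analysis

We prove Theorem 3 by comparison with a process in which the modules are exactly independent. The argument covers IM and DB together. Positive constants $c$ depend only on $R_T$ and $u$, and may change from line to line.

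### B.1. The reference process

In the *reference process*, the vertices of $A$ and the feeders always play $I$. The vertices of $B$ and the igniters always play $T$. Leaders, pool vertices and sensors are *free*, and play $I$ or $T$.

Call a candidate *discarded* if its payoff is more than $u/2$ below that of the best candidate. A free vertex updates as in the true process, but chooses only among candidates that are not discarded.

In a given module, let $z$ be the number of pool investors divided by $k$. A module state is *admissible* if $bz\ge a-12u$ and the sensor plays $I$ whenever all leaders do. When all modules are admissible, counting neighbors and using (3) gives the following payoffs. For large $K$, each entry is correct up to an error of at most $u/10$.

| Player | Payoff |
|---|---|
| $T$-leader | $bz$ |
| vertex of $A$ | $a-u$ |
| $I$-sensor, igniter | $a-2u$ |
| pool investor | $a-5u$ |
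| feeder | between $a-10u$ and $a-5u$ |
| vertex of $B$ | $a-11u$ |
| $I$-leader, $T$-sensor, pool trustee | at most $a-12u$ |

The last row uses the approximate payoffs $a(1-z)$, $2ub/a$ and $5ub/a$, respectively.

A gap of $u$ in the table forces the lower candidate to be discarded. Call a module *quiet* if it has no $T$-leader or if $bz\le a-3u$. The table gives five rules.

- **(R1)** If there is no $T$-leader, or if $bz\le a-11u$, a pool vertex updates to $I$.
- **(R2)** If there is a $T$-leader and $bz\ge a-4u$, a pool vertex updates to $T$.
- **(R3)** In a quiet module, the sensor updates to $I$.
- **(R4)** A leader can update to $I$ only by copying the sensor. In a quiet module with an $I$-sensor, its undiscarded candidates are exactly the sensor and the two igniters.
- **(R5)** If $bz\ge a+u$, a leader adjacent to a $T$-leader updates to $T$.

Admissibility is preserved. By (R1), $z$ can decrease only when $bz>a-11u$, and each step changes $bz$ by $b/k\le u$. By (R3) and (R4), a state with a $T$-sensor and no $T$-leader cannot be entered.

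Every free vertex has a feeder, an igniter or a vertex of $A$ as a neighbor, so it discards all candidates in $B$. The payoffs of its other candidates depend only on its own module. Here we use that a vertex of $A$ has at most one free neighbor. Hence **the modules are independent finite Markov chains** on their admissible states.

An *ignition* is an update in which a leader copies an igniter while the module is quiet and has an $I$-sensor. With $n$ leaders playing $I$, the fitness ratio of an igniter to the $I$-sensor is
$$
\exp\big(w[\,b(j+n)-a(k-d_2-n)\,]\big)\le\omega,
$$
with equality when $n=L$. By (4) and (R4), ignitions occur in a module at rate at most $2/\log^2k$. When all leaders play $I$, the rate is $2L\omega/(1+2\omega)\ge c/\log^2k$.

### B.2. Recurrence of rich leaders

Call a leader *active* if it plays $T$ and its module has $bz\ge a+u$. Put $\tau=1/(16b)$ and $t_*=8\log k+2\tau$.

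**Lemma 3.** *From every admissible state, each given leader is active at time $t_*$ with probability at least $c/\log^2k$.*

*Proof.* Split $[0,8\log k]$ into four equal intervals. Let $E$ be the event that every free vertex of the module updates in each interval and that no ignition occurs by time $8\log k$. There are at most $k$ free vertices, so
$$
\mathbb P(E^c)\le\frac4k+\frac{16}{\log k}\le\frac12 .
$$

We claim that, on $E$, all leaders play $I$ at some time up to $6\log k$. Suppose instead that a $T$-leader is present throughout. In the first interval $bz$ must be below $a-4u$ at some time, since otherwise (R2) would turn the whole pool into trustees. From then on, (R2) keeps $bz\le a-4u+b/k\le a-3u$, so the module stays quiet. By (R3), the sensor plays $I$ from its update in the second interval onward. By (R4) and the absence of ignitions, each leader plays $I$ from its update in the third interval onward. This is a contradiction.

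Once all leaders play $I$, so does the sensor, by admissibility. They all remain investors until an ignition occurs. By (R1), on $E$ the entire pool also plays $I$ at time $8\log k$.

From that state nothing changes until an ignition. One occurs within time $\tau$ with probability at least $c/\log^2k$. The time then remaining until $t_*$ lies in $[\tau,2\tau]$. By the strong Markov property, the following independent events for that period have joint probability at least a positive constant:

- the leader that ignited does not update again;
- the given leader updates, if it is a different leader;
- the pool makes at most $4\tau q$ updates.

The last has probability at least $1/2$ by Markov's inequality. On these events, throughout the period,
$$
bz\ge\frac{bq}k-4\tau b\ge a+\frac14-\frac bk\ge a+u .
$$
By (R5), the given leader is active at time $t_*$. ∎

Start the modules independently, each in a stationary distribution on its admissible states. By Lemma 3, each leader is then active at any fixed time with probability at least $c/\log^2k$. A vertex of $B$ is adjacent to leaders from $\Theta(k^{1/4})$ different modules. At any fixed time, the probability that none of them is active is therefore at most
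$$
\exp\big(-ck^{1/4}/\log^2k\big). \tag{B.1}
$$

### B.3. Proof of Theorem 3

We first check that the vertices held fixed in the reference process would keep their strategies unless they copied a discarded candidate.

- A feeder or a vertex of $A$ has a neighbor in $A$ and is adjacent to no leader. By the table, it discards all its $T$-candidates.
- An igniter is adjacent to the other igniter. Its $I$-candidates are feeders and $I$-leaders, and it discards them all.
- A vertex of $B$ with an active leader neighbor discards all its $I$-candidates, because no investor earns more than $a$.

Run the true and reference processes from the same state with the same clocks. A true update selects a discarded candidate with probability at most $ke^{-\beta u/2}$. Conditioned on not doing so, a free vertex chooses with the reference probabilities. We can therefore couple the processes so that they agree until a discarded candidate is selected, or a vertex of $B$ updates without an active leader neighbor.

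The clocks of $B$ are independent of the reference process. By (B.1), the probability of disagreement by time $t$ is at most
$$
Nt\Big[ke^{-\beta u/2}+\exp\big(-ck^{1/4}/\log^2k\big)\Big].
$$
Since $N\le5k^3$ and $\beta\ge K\log k$, this is at most $te^{-2c'H}$ for some $c'>0$ once $K$ is large. Take $t=e^{c'H}$.

In every reference state, each vertex of $A\cup B$ earns at least $a-11u-u/10$. The other vertices form a fraction $O(k^{-1/4})$ and have nonnegative payoffs. Thus $\phi\ge a-12u\ge R_T-1-\varepsilon$ while the processes agree.

This proves the probability bound for the random initial state. Some deterministic state in its support does at least as well. ∎
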